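# THE OPTIMAL SKEWNESS EXPONENT IN AN EIGENVALUE BOUND FOR REVERSIBLE MARKOV CHAINS, WITH APPLICATIONS TO SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Desai and Rao proved that a finite irreducible reversible Markov chain has spectral gap at least $\gamma/s$. Here $s$ is the *skewness* of the equilibrium vector, and $\gamma$ is the smallest positive off-diagonal transition probability times the second Laplacian eigenvalue of the underlying graph. We determine the best possible lower bound in terms of $\gamma$ and $s$, up to an absolute constant factor, for all values of these two parameters. For fixed $\gamma<1/2$ it has order $s^{-\theta(\gamma)}$, with an explicit exponent $\theta(\gamma)<1$. At $\gamma=1/2$ it has order $(\log\log s/\log s)^2$, and for $\gamma>1/2$ it stays bounded away from zero. We also treat fixed-temperature simulated annealing with a Lipschitz cost on a regular expander. The resulting bounds have a critical temperature and an exponential rate that are both attained on Ramanujan graphs.

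## 1. INTRODUCTION

Let $P=[p_{ij}]$ be the transition matrix of an irreducible reversible Markov chain on $\Omega=\{1,\dots,N\}$, $N\ge2$, with equilibrium vector $\pi$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. The *spectral gap* $1-\lambda_2$ controls the approach to equilibrium: the lazy chain $\frac12(I+P)$ converges with time constant at most $2/(1-\lambda_2)$.

Write $\alpha$ for the smallest positive off-diagonal entry of $P$, and $\mu_2(Q)$ for the second smallest eigenvalue of the Laplacian $Q$ of the underlying graph. The *skewness* is $s_\pi=\pi_{\max}/\pi_{\min}$. The main theorem of Desai and Rao [1] states that

$$1-\lambda_2\ \ge\ \alpha\,\mu_2(Q)/s_\pi. \tag{1.1}$$

We find the optimal form of this inequality. Put $\gamma=\alpha\mu_2(Q)$ and $s=s_\pi$. For $\gamma<1/2$, define $\theta=\theta(\gamma)\in(0,1)$ by

$$\gamma=\max_{\kappa\ge1}\frac{\bigl(1-\kappa^{-(1-\theta)/2}\bigr)^2}{1+\kappa^{\theta}}, \tag{1.2}$$

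and for $\gamma\ge1/2$ put $\theta=0$. Theorem 3.1 gives

$$1-\lambda_2\ \ge\ \gamma\left(1+\frac{s^{\theta/2}-1}{\theta}\right)^{-2}, \tag{1.3}$$

where the fraction is read as $\frac12\log s$ if $\theta=0$. Replacing $\theta$ by $1$ yields (1.1). Since $\theta<1$, the bound (1.3) is strictly stronger for every chain with non-uniform $\pi$. For example, $\gamma\ge0.051$ already implies $1-\lambda_2\ge\gamma/(4\sqrt s)$.

Theorem 3.4 shows that the exponent $\theta$ cannot be lowered. More precisely, for $0<\gamma\le2$ and $s\ge1$, the infimum of the gap over all chains with $\alpha\mu_2(Q)\ge\gamma$ and $s_\pi\le s$ is within an absolute constant factor of

$$\Psi(\gamma,s)=\gamma\left(|1-2\gamma|+\frac{\log(3+\log s)}{2+\log s}\right)^{2}s^{-\theta(\gamma)}. \tag{1.4}$$

Optimality here refers to bounds which, like (1.1), use $\alpha$ and $\mu_2(Q)$ through their product.

Inequality (1.1) is related to the perturbation principle of Holley and Stroock [2]. The versions of that principle for Metropolis chains, from Madras and Piccioni [3] to Kim and Rao [4, Theorem 1], also lose the full factor $s$. Conductance and path bounds [5, 6] can do better on a given chain, but need information about its weighted cuts or paths.

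The closest earlier results concern *small Lipschitz* perturbations. Cattiaux and Guillin [7, Theorem 2.1] show that these preserve the Poincaré inequality of a diffusion. In that setting, applying their theorem to a fraction of the potential and [2] to the rest already gives a sublinear loss. Olesker-Taylor, Sauerwald and Sylvester [8] prove a robustness theorem for edge weights on regular expanders, which we strengthen in Section 4.

Our proof uses the fact that the rows of $P$ sum to one, which limits how fast $\pi$ can grow around a state. As in [7], we multiply the test vector by a function of $\pi$. This is a form of Agmon's method of exponential weights [9], and the sharp decay estimates of Li and Wang [10] suggested that logarithmic losses could be avoided. The new ingredients are the edge-by-edge comparison, the choice of weight, and the matching examples.

## 2. PRELIMINARIES AND DEFINITIONS

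Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve absolute constants only. At $t=0$, the expression $(e^{tx}-1)/t$ means $x$.

**Definition 2.1 :** The *underlying graph* $G(\Omega,E)$ of $P$ joins distinct states $i,j$ when $p_{ij}>0$. Its *Laplacian* is the symmetric matrix $Q$ with $g^TQg=\sum_{\{i,j\}\in E}(g_i-g_j)^2$. For $f\in\mathbf R^N$ put

$$\mathcal E(f)=\sum_{\{i,j\}\in E}\pi_ip_{ij}(f_i-f_j)^2,\qquad \mathcal D(f)=\sum_{\{i,j\}\in E}\max(\pi_i,\pi_j)(f_i-f_j)^2,$$

and $\operatorname{Var}(f)=\min_a\sum_i\pi_i(f_i-a)^2$.

The gap is the minimum of $\mathcal E(f)/\operatorname{Var}(f)$ over non-constant $f$. Reversibility means $\pi_ip_{ij}=\pi_jp_{ji}$, so

$$\mathcal E(f)\ge\alpha\,\mathcal D(f). \tag{2.1}$$

All degrees in $G$ are at most $1/\alpha$, and hence $\alpha\mu_2(Q)\le2$.

**Definition 2.2 :** For $0\le t\le1$ and $L\ge0$, let

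$$F(t,L)=\frac{(1-e^{-(1-t)L/2})^2}{1+e^{tL}},\qquad \Gamma(t)=\sup_{L\ge0}F(t,L),\qquad h(t)=t\log(1+1/t),$$

with $h(0)=0$. The function $h$ is increasing.

**Lemma 2.3 :**

(1) $\Gamma(t)/(1-t)^2$ is nonincreasing on $[0,1)$.

(2) For $0<t<1$ the supremum is attained at a unique point $L_t$. The number $v=tL_t$ satisfies $2h(t)\le v\le8h(t)$ and $v<9/4$.

(3) $1-2\Gamma(t)\asymp h(t)$ for $0<t<1$.

(4) $\Gamma(t')\le\Gamma(t)\,(1+1/t')^{-(t'-t)}$ for $0<t\le t'<1$.

(5) $\Gamma$ decreases continuously and strictly from $\Gamma(0)=1/2$ to $\Gamma(1)=0$.

**Proof :** Put $b=1-t$. Part (1) follows from the identity

$$F(t,L)=\frac{2e^{-L/2}\sinh^2(bL/4)}{\cosh(tL/2)},$$

because $\sinh x/x$ and $\cosh x$ increase for $x>0$.

For (2), the derivative

$$\partial_L\log F=\frac b{e^{bL/2}-1}-\frac t{1+e^{-tL}}$$

decreases strictly from $+\infty$ to $-t$. So there is a unique maximizer $L=L_t$, and it satisfies

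$$\frac{e^{bL/2}-1}{b}=\frac{1+e^{-v}}{t}. \tag{2.2}$$

The left side lies between $L/2$ and $e^{L/2}-1$. Thus $v\ge2h(t)$ and $v\le2(1+e^{-v})$, and the latter forces $v<9/4$. If $t\le1/2$, then (2.2) gives $e^{L/4}\le1+2/t\le(1+1/t)^2$, so $v\le8h(t)$. If $t>1/2$, then $v<9/4<8h(1/2)\le 8h(t)$.

For (3), put $r=e^{-bL_t/2}$. By (2.2), $1/r\ge1+b/t=1/t$. Since $2\Gamma(t)=(1-r)^2(1-\tanh(v/2))$, we have

$$\tanh(v/2)\le1-2\Gamma(t)\le2t+v/2.$$

Now use (2) and $t\le h(t)/\log2$.

For (4), note that $\partial_t\log F\le-L/2$. Hence $\Gamma(t')\le F(t,L_{t'})e^{-(t'-t)L_{t'}/2}$, and $L_{t'}\ge2\log(1+1/t')$ by (2).

In (5), the endpoint values are immediate. Continuity on $(0,1)$ holds because $L_t$ is locally bounded. Continuity at $0$ follows from (3). Continuity at $1$ and strict monotonicity follow from (1). □

Thus (1.2) defines $\theta(\gamma)=\Gamma^{-1}(\gamma)$ for $\gamma<1/2$, and $\Gamma(\theta(\gamma))\le\gamma$ for all $\gamma>0$. Part (1) gives $\theta(\gamma)\le1-\sqrt{2\gamma}$ for $\gamma\le1/2$. Solving (2.2) at $t=1/2$ gives $\Gamma(1/2)=0.0509\ldots$.

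**Lemma 2.4 :** Let $0<y\le1$, $0\le r\le1$ and $m,m'\ge0$ satisfy $y(1-r)^2\le(1-y)(m+m')$. Then for all real $u,v$,

$$y(u-rv)^2\le(u-v)^2+mu^2+m'v^2 .$$

**Proof :** This is clear if $r=1$. Otherwise $y<1$ and $m+m'>0$. Put

$$w=\frac{mu+m'v}{m+m'},\qquad A=1-\frac{(1-r)m}{m+m'}\in[0,1].$$

Then $u-rv=A(u-v)+(1-r)w$. The inequality $(X+Y)^2\le X^2/y+Y^2/(1-y)$ gives

$$y(u-rv)^2\le(u-v)^2+(m+m')w^2.$$

By convexity, $(m+m')w^2\le mu^2+m'v^2$. □

The following comparison theorem involves only a connected graph $G$ and a positive probability vector $\pi$.

**Theorem 2.5 :** Let $0<\mu\le\mu_2(Q)$. Let numbers $\xi_{ij}\ge0$ be given on ordered pairs of neighbors, with $\sum_j\xi_{ij}\le1$ for each $i$. Let $0<y_*\le y_i\le1$ for $i\in\Omega$. Suppose that each edge, labelled so that $\pi_i\ge\pi_j$, satisfies $r:=\sqrt{\pi_jy_j/(\pi_iy_i)}\le1$ and

$$(1-r)^2\le\mu(1-y_i)\left[\xi_{ij}\Bigl(1-\frac{y_*}{y_i}\Bigr)+r^2\xi_{ji}\Bigl(1-\frac{y_*}{y_j}\Bigr)\right]. \tag{2.3}$$

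Then $\mathcal D(f)\ge\mu y_*\operatorname{Var}(f)$ for every $f$.

**Proof :** Add a constant to $f$ so that the vector $g_i=\sqrt{\pi_iy_i}\,f_i$ has sum zero. On an edge, (2.3) is the hypothesis of Lemma 2.4 with

$$y=y_i,\qquad m=\mu\xi_{ij}(y_i-y_*),\qquad m'=\mu\xi_{ji}(y_j-y_*)\pi_j/\pi_i .$$

Apply that lemma to $f_i,f_j$ and multiply by $\pi_i$ to get

$$(g_i-g_j)^2\le\pi_i(f_i-f_j)^2+\mu\xi_{ij}\pi_i(y_i-y_*)f_i^2+\mu\xi_{ji}\pi_j(y_j-y_*)f_j^2 .$$

Summing over the edges gives

$$\mu\sum_i\pi_iy_if_i^2\le g^TQg\le\mathcal D(f)+\mu\sum_i\pi_i(y_i-y_*)f_i^2 .$$

Therefore $\mathcal D(f)\ge\mu y_*\sum_i\pi_if_i^2\ge\mu y_*\operatorname{Var}(f)$. □

The choice $y_i=\pi_{\min}/\pi_i$, $y_*=1/s_\pi$ makes $r=1$ on every edge and recovers (1.1). We will use weights that vary more slowly.

**Lemma 2.6 :** Let $s\ge1$, $t,c\ge0$ and $0<\eta\le1$, with $t+c\eta\le1$. Put

$$K=\frac{s^{t/2}}\eta+c\,\frac{s^{t/2}-1}{t},\qquad y_*=K^{-2}. \tag{2.4}$$

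There is a nondecreasing convex function $y:[0,\log s]\to[y_*/\eta,\eta]$ such that

$$(\log y)'=t+cz,\qquad\text{where } z=\max(y,\,y_*/y)\le\eta .$$

**Proof :** For $0\le\ell\le\frac12\log s$, set

$$y(\ell)=y_*\left(\frac{e^{t\ell}}\eta+c\,\frac{e^{t\ell}-1}t\right).$$

This solves $y'=ty+cy_*$ and runs from $y_*/\eta$ up to $\sqrt{y_*}$. On the other half of the interval, set $y(\ell)=y_*/y(\log s-\ell)$. This solves $y'=ty+cy^2$ and runs from $\sqrt{y_*}$ up to $\eta$. Thus $y'=ty+c\max(y_*,y^2)$ throughout, and this derivative is nonnegative and nondecreasing. □

**Definition 2.7 :** For $s\ge s_\pi$, the *weights with parameters* $(t,c,\eta)$ are $y_i=y(\ell_i)$, where $\ell_i=\log(\pi_{\max}/\pi_i)$.

With these weights, an edge with $\pi_i=\pi_j$ has $r=1$ and satisfies (2.3) automatically. For an edge with $\pi_i>\pi_j$, let $L=\ell_j-\ell_i$, let $\bar z$ be the mean of $z$ over $[\ell_i,\ell_j]$, and let $t'=t+c\bar z\le1$. Then

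$$y_j/y_i=e^{t'L},\qquad r=e^{-(1-t')L/2}\le1. \tag{2.5}$$

## 3. THE OPTIMAL EIGENVALUE BOUND

**Theorem 3.1 :** Let $P$ be a finite irreducible reversible transition matrix. Let $0<\gamma\le\alpha\mu_2(Q)$, $s\ge s_\pi$ and $\theta=\theta(\gamma)$. Then

$$1-\lambda_2\ \ge\ \gamma\left(1+\frac{s^{\theta/2}-1}{\theta}\right)^{-2}\ \ge\ \theta^2\gamma\,s^{-\theta}. \tag{3.1}$$

Moreover, with $\Psi$ as in (1.4),

$$1-\lambda_2\ \gtrsim\ \Psi(\gamma,s). \tag{3.2}$$

Both bounds come from the following estimate.

**Proposition 3.2 :** In the setting of Theorem 3.1, let $t,c,\eta,K$ be as in Lemma 2.6, and suppose that

$$\Gamma(t+cx)\le\gamma(1-x)^2\qquad\text{for }0\le x\le\eta. \tag{3.3}$$

Then $1-\lambda_2\ge\gamma/K^2$.

**Proof :** We apply Theorem 2.5 with $\mu=\gamma/\alpha$, $\xi_{ij}=p_{ij}$ and the weights of Definition 2.7. Consider an edge with $\pi_i>\pi_j$. Reversibility gives $r^2p_{ji}=(y_j/y_i)p_{ij}$. Since $p_{ij}\ge\alpha$, the right side of (2.3) is at least

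$$\gamma\Bigl(1+\frac{y_j}{y_i}\Bigr)(1-y_i)\Bigl(1-\frac{2y_*}{y_i+y_j}\Bigr). \tag{3.4}$$

Write $\langle\cdot\rangle$ for the mean over $[\ell_i,\ell_j]$. Jensen's inequality and the convexity of $y$ give $\langle1/y\rangle\ge1/\langle y\rangle\ge2/(y_i+y_j)$. Hence

$$(1-\bar z)^2\le\langle(1-z)^2\rangle\le\bigl\langle(1-y)(1-y_*/y)\bigr\rangle\le(1-y_i)\Bigl(1-\frac{2y_*}{y_i+y_j}\Bigr).$$

By (2.5) and (3.3), the quantity (3.4) is therefore at least

$$\gamma(1-\bar z)^2(1+e^{t'L})\ge\Gamma(t')(1+e^{t'L})\ge(1-r)^2.$$

This verifies (2.3). Theorem 2.5 and (2.1) now give $\mathcal E(f)\ge\gamma y_*\operatorname{Var}(f)$. □

**Proof of Theorem 3.1 :** For any $t\in[\theta,1)$, take $c=1-t$ and $\eta=1$. Since $1-(t+cx)=(1-t)(1-x)$ and $\Gamma(t)\le\gamma$, Lemma 2.3(1) gives (3.3). For this choice,

$$K=1+\frac{s^{t/2}-1}t,\qquad tK\le s^{t/2}. \tag{3.5}$$

Taking $t=\theta$ proves (3.1).

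For (3.2), put $u=1/(2+\log s)$, so that

$$\Psi(\gamma,s)=\gamma\,\bigl(|1-2\gamma|+h(u)\bigr)^2s^{-\theta}. \tag{3.6}$$

Let $t=\max(\theta,u)$. We claim that (3.3) can be satisfied with $K\le16s^{t/2}/h(t)$. If $t>1/4$, this follows from (3.5). If $t\le1/4$, take $\eta=h(2t)/8<1/2$ and $c=t/\eta$, so that $t+c\eta=2t\le1/2$. For $0\le x\le\eta$, Lemma 2.3(4) gives

$$\Gamma(t+cx)\le\gamma\exp\Bigl(-cx\log\bigl(1+\tfrac1{2t}\bigr)\Bigr)=\gamma e^{-4x}\le\gamma(1-x)^2 .$$

Also $K\le2s^{t/2}/\eta\le16s^{t/2}/h(t)$, which proves the claim.

Since $s^{-t}\ge s^{-\theta}/e$, Proposition 3.2 yields

$$1-\lambda_2\gtrsim\gamma\max\bigl(h(\theta),h(u)\bigr)^2s^{-\theta}. \tag{3.7}$$

If $\gamma\le1/2$, then $h(\theta)\asymp1-2\gamma$ by Lemma 2.3(3), and (3.2) follows.

If $1/2<\gamma\le2$, apply Proposition 3.2 once more, with $t=c=0$ and $\eta=1-(2\gamma)^{-1/2}$. Condition (3.3) holds because $\Gamma(0)=1/2$, and we obtain

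$$1-\lambda_2\ge\bigl(\sqrt\gamma-\sqrt{1/2}\bigr)^2\gtrsim\gamma(2\gamma-1)^2 .$$

Together with (3.7), this proves (3.2). □

**Layered graphs:** We now construct matching examples. For $0<\gamma\le2$ and $s\ge1$, let $\Lambda(\gamma,s)$ be the infimum of $1-\lambda_2$ over all finite irreducible reversible chains with $\alpha\mu_2(Q)\ge\gamma$ and $s_\pi\le s$. The two-state chain with $p_{12}=p_{21}=\gamma/2$ shows that

$$\Lambda(\gamma,s)\le\gamma. \tag{3.8}$$

We use the following theorem of Brito, Dumitriu and Harris [11]. For fixed $d_1,d_2\ge3$, a uniformly random simple bipartite $(d_1,d_2)$-biregular graph has second largest adjacency eigenvalue at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$, with probability tending to one as its size grows. This eigenvalue is the second singular value of the biadjacency matrix.

**Lemma 3.3 :** Let $p,r\in(0,1)$, put $R=(1-p)/p$ and $\kappa=R/r^2$, and assume $\kappa>1$. Let $n\ge m\ge1$ be integers. If $\gamma\le p(1-r)^2$ and $s\ge\kappa^n$, then

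$$\Lambda(\gamma,s)\le R^{-n}\min\left\{2p(1-r)^2,\ \frac{3e^{2m|\log R|}}{m^2}\right\}. \tag{3.9}$$

**Proof :** A small increase of $p$ makes the conditions on $\gamma$ and $s$ strict, and the bound is continuous in $(p,r)$. So we may assume that $p$ and $r$ are rational. Put

$$\gamma_*=p(1-r)^2,\qquad a=pr^2,\qquad q_0=q_n=p(1-r),\qquad q_k=p\quad(0<k<n).$$

Let $\nu_0=1$ and $\nu_k=(1-r)r^{-2k}$ for $1\le k\le n$. Then $\nu_kq_k=\nu_{k+1}a$ for $0\le k<n$.

*The graph.* Choose an integer $D$ such that $Dp$, $Dp(1-r)$ and $Da$ are integers at least $3$, and $4/\sqrt D\le pr(1-r)$. This choice does not depend on $n$. Arrange $2n+2$ layers in the order

$$V_0^+,\dots,V_n^+,V_n^-,\dots,V_0^-,\qquad |V_k^\pm|=M\nu_k,$$

where $M$ is large and makes all sizes integers. Join $V_k^\pm$ to $V_{k+1}^\pm$ by a biregular graph with respective degrees $Dq_k$ and $Da$. Join $V_n^+$ to $V_n^-$ by a $Dq_n$-regular bipartite graph. By [11], each of these graphs can be chosen with second singular value at most $2\sqrt D$.

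*Its Laplacian.* We show that $\mu_2(Q)\ge D\gamma_*$. The vectors that are constant on each layer form an invariant subspace of $Q$. If $g$ is orthogonal to this subspace, it has sum zero on each layer. All degrees are at least $Dp(1-r)$ and each layer meets at most two of the bipartite graphs, so

$$g^TQg\ge\bigl(Dp(1-r)-4\sqrt D\bigr)\|g\|^2\ge D\gamma_*\|g\|^2 .$$

On vectors equal to $\pm x_k$ on $V_k^\pm$, the matrix $Q/D$ acts as the operator $A$ given by

$$\begin{aligned}(Ax)_0&=q_0(x_0-x_1),\\ (Ax)_k&=p(x_k-x_{k+1})+a(x_k-x_{k-1})\qquad(0<k<n),\\ (Ax)_n&=2q_nx_n+a(x_n-x_{n-1}).\end{aligned}$$

This operator is self-adjoint for the weights $\nu_k$. Its off-diagonal entries are nonpositive, so its lowest eigenvalue has a nonnegative eigenvector. The positive vector $x_k=r^k$ satisfies $(Ax)_k=\gamma_*x_k$ for $k<n$, and $(Ax)_n=p(1-r)(2-r)x_n\ge\gamma_*x_n$. Pairing it with that eigenvector shows that all eigenvalues of $A$ are at least $\gamma_*$.

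On vectors equal to $x_k$ on both $V_k^+$ and $V_k^-$, the operator is the same except that the term $2q_nx_n$ is absent. This is a rank-one change, so at most one eigenvalue lies below $\gamma_*$. Hence $\mu_2(Q)\ge D\gamma_*$, and in particular the graph is connected.

*The chain.* Let $\pi$ be proportional to $\kappa^{-k}$ on $V_k^\pm$, and put $p_{ij}=D^{-1}\max(1,\pi_j/\pi_i)$ on edges. The off-diagonal row sums are $q_0<1$ in layer $0$, and $q_k+\kappa a=q_k+1-p\le1$ in layer $k\ge1$. Put the remaining probability on the diagonal. The chain is reversible, with $\alpha=1/D$, $\alpha\mu_2(Q)\ge\gamma_*$ and $s_\pi=\kappa^n$.

*Its gap.* Rescale $\pi$ so that $V_0^+$ has mass $1$. Then $V_k^\pm$ has mass $(1-r)R^{-k}$ for $k\ge1$. The total flow $\sum\pi_ip_{ij}$ from $V_k^\pm$ to $V_{k+1}^\pm$ is $p(1-r)R^{-k}$, and the flow from $V_n^+$ to $V_n^-$ is $\gamma_*R^{-n}$.

The test vector equal to $\pm1$ on $V_k^\pm$ has mean zero, energy $4\gamma_*R^{-n}$ and squared norm at least $2$. This gives the first bound in (3.9).

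For the second, use the vector equal to $\pm\min(1,(n-k)/m)$ on $V_k^\pm$. On each side its energy is at most $p(1-r)R^{-n}e^{m|\log R|}/m$, and its squared norm is at least

$$(1-r)e^{-m|\log R|}\sum_{k=0}^{m-1}(1-k/m)^2\ge(1-r)e^{-m|\log R|}\,m/3 .$$

Taking the quotient completes the proof. □

**Theorem 3.4 :** For all $0<\gamma\le2$ and $s\ge1$, with $\theta=\theta(\gamma)$,

$$\theta^2\gamma s^{-\theta}\le\Lambda(\gamma,s)\le19\,\gamma s^{-\theta}\qquad\text{and}\qquad\Lambda(\gamma,s)\asymp\Psi(\gamma,s).$$

**Proof :** The lower bounds are Theorem 3.1. For $\gamma\ge1/2$, the first upper bound follows from (3.8). For $\gamma<1/2$, put $L=L_\theta$, $v=\theta L$ and

$$p=\frac1{1+e^v},\qquad r=e^{-(1-\theta)L/2},\qquad n=\lfloor(\log s)/L\rfloor . \tag{3.10}$$

Then $p(1-r)^2=\gamma$, $\kappa=e^L$ and $R=e^v<9.5$. Also $\kappa^n\le s$ and $R^{-n}\le Rs^{-\theta}$. Lemma 3.3, or (3.8) if $n=0$, gives $\Lambda\le2\gamma R^{-n}\le19\gamma s^{-\theta}$.

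It remains to show $\Lambda\lesssim\Psi$. Let $u=1/(2+\log s)$ and $\zeta=|1-2\gamma|+h(u)$, so that $\Psi=\gamma\zeta^2s^{-\theta}$. By the bound just proved, we may assume that $\zeta$ is below a small absolute constant. Then $\gamma\ge1/4$ and $\log s\ge2$, so $u\log s\ge1/2$. It suffices to prove $\Lambda\lesssim\zeta^2s^{-\theta}$.

*Case $\theta\ge u$.* Here $\gamma<1/2$, and we use (3.10). By Lemma 2.3, $v\asymp1-2\gamma\le\zeta$, so we may assume $v\le1/2$. Also $(\log s)/L=\theta(\log s)/v\ge1/(2v)$. Thus $m=\lfloor1/(2v)\rfloor$ lies between $1$ and $n$. The second bound in (3.9) gives $\Lambda\lesssim v^2R^{-n}\lesssim\zeta^2s^{-\theta}$.

*Case $\theta<u$.* Here $s^{-\theta}\ge1/e$. Take

$$r=\zeta,\qquad p=\frac{1+\zeta}{2(1-\zeta)^2},\qquad n=m=\lfloor1/(4\zeta)\rfloor .$$

Then $p(1-r)^2=(1+\zeta)/2\ge\gamma$. For small $\zeta$ we have $R<1$, $|\log R|=O(\zeta)$ and $1<\kappa\le\zeta^{-2}$. Since $\zeta\ge h(u)\ge u$,

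$$n\log\kappa\le\frac{\log(1/\zeta)}{2\zeta}\le\frac{\log(1+1/u)}{2h(u)}=\frac1{2u}\le\log s .$$

So Lemma 3.3 applies. As $n|\log R|=O(1)$, it gives $\Lambda\lesssim n^{-2}\lesssim\zeta^2$. □

**Remark 3.5 :** The exponent cannot be lowered even for families of bounded degree. Fix $\gamma<1/2$ and $t<\theta(\gamma)$. Choose rational $p,r$ near the values in (3.10), with $p(1-r)^2\ge\gamma$ and $R>\kappa^t$. Since $D$ does not depend on $n$, the construction gives chains with one fixed $\alpha=1/D$, with $\alpha\mu_2(Q)\ge\gamma$ and $s_\pi=\kappa^n\to\infty$, and with $1-\lambda_2\le2s_\pi^{-t}$.

## 4. APPLICATIONS OF THE EIGENVALUE BOUND

Let $G$ be a connected $\rho$-regular graph on $\Omega$, and let $C:\Omega\to\mathbf R$ be a cost function. Simulated annealing at a fixed temperature $T>0$ moves from $i$ to a neighbor $j$ with probability

$$p_{ij}=\rho^{-1}e^{-[C(j)-C(i)]^+/T}, \tag{4.1}$$

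and otherwise stays at $i$. Its equilibrium vector is $\pi_i\propto e^{-C(i)/T}$. Put $\Delta=\max C-\min C$, so that $s_\pi=e^{\Delta/T}$. Suppose that costs of neighbors differ by at most $\delta>0$, and fix $\sigma\in(0,1)$ with $\sigma\le\mu_2(Q)/\rho$.

Inequality (1.1) bounds the gap below by $\sigma e^{-(\Delta+\delta)/T}$, and the perturbation principle [2, 3, 4] gives $\sigma e^{-\Delta/T}$. Theorem 3.1 applies with $\gamma=\sigma e^{-\delta/T}$ and lowers the rate in $\Delta$ from $1/T$ to $\theta(\gamma)/T$. To obtain a rate that is sharp for (4.1), we use regularity in Theorem 2.5. Define

$$J(x)=\frac{(1-e^{-x/2})^2}{1+e^{-x}}=1-\frac1{\cosh(x/2)},$$

and let $L_c>0$ solve $J(L_c)=\sigma$.

**Lemma 4.1 :** Let $\pi$ be any positive probability vector with $|\log(\pi_i/\pi_j)|\le L_0$ on the edges of $G$.

(1) If $L_0<L_c$, then $\mathcal D(f)\ge\rho\bigl(\sqrt\sigma-\sqrt{J(L_0)}\bigr)^2\operatorname{Var}(f)$.

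(2) If $L_0>L_c$, then $\mathcal D(f)\ge c_1\rho\,s_\pi^{-(1-L_c/L_0)}\operatorname{Var}(f)$, where $c_1>0$ depends only on $\sigma$ and $L_0$.

**Proof :** Use Theorem 2.5 with $\xi_{ij}=1/\rho$ and $\mu=\sigma\rho$. If $y_j\ge y_i$ and $r=e^{-x/2}$, then (2.3) follows from

$$J(x)\le\sigma(1-y_i)(1-y_*/y_i). \tag{4.2}$$

For (1), take every $y_i$ equal to $\eta=1-\sqrt{J(L_0)/\sigma}$, and $y_*=\eta^2$. Then $0\le x\le L_0$, and the right side of (4.2) equals $J(L_0)$.

For (2), note that $\sqrt J$ is strictly increasing and has positive derivative at $L_c$. So there is $k=k(\sigma)>0$ with

$$\sqrt{J(L_c-w)/\sigma}\le1-kw\qquad(0\le w\le L_c).$$

Take the weights of Definition 2.7 with $s=s_\pi$ and

$$t=1-L_c/L_0,\qquad c=e^{L_0}/(kL_0),\qquad \eta=\min\{1,(1-t)/c\}.$$

On an edge with $\pi_i>\pi_j$, (2.5) gives $0\le x\le L_c-cL_0\bar z$. Since $\log z$ is $1$-Lipschitz, $z(\ell_i)\le e^{L_0}\bar z$. Hence

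$$\sqrt{J(x)/\sigma}\le1-e^{L_0}\bar z\le1-z(\ell_i),$$

which implies (4.2). Finally, $y_*\ge(1/\eta+c/t)^{-2}s_\pi^{-t}$ by (2.4). □

**Theorem 4.2 :** For the chain (4.1), put $T_c=\delta/L_c$. If $T>T_c$, then

$$1-\lambda_2\ge e^{-\delta/T}\Bigl(\sqrt\sigma-\sqrt{J(\delta/T)}\Bigr)^2. \tag{4.3}$$

If $T<T_c$, then there is $c_2>0$, depending only on $\sigma$ and $\delta/T$, such that

$$1-\lambda_2\ge c_2\exp\left[-\Delta\Bigl(\frac1T-\frac1{T_c}\Bigr)\right]. \tag{4.4}$$

**Proof :** On each edge, $\pi_ip_{ij}=\min(\pi_i,\pi_j)/\rho$. Thus $\mathcal E(f)\ge e^{-\delta/T}\mathcal D(f)/\rho$. Apply Lemma 4.1 with $L_0=\delta/T$. □

These estimates are intended for fixed $\sigma$ and $\delta/T$, with $N$ and $\Delta$ large. For one fixed instance and $T\to0$, the exponential rate is given by the critical depth of the cost function [12].

**Example 4.3 :** Let $\rho-1$ be a prime congruent to $1$ modulo $4$. There are arbitrarily large $\rho$-regular Ramanujan graphs [13], and they satisfy $\mu_2(Q)\ge\rho-2\sqrt{\rho-1}$. With $\sigma=1-2\sqrt{\rho-1}/\rho$ we find

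$$T_c=\delta/\log(\rho-1).$$

Following the two-well example of [8], choose vertices $a,b$ at distance greater than $2n$, and put

$$C(i)=\delta\min\{n,\operatorname{dist}(i,\{a,b\})\},$$

so that $\Delta=n\delta$. Let $f$ be the indicator of the ball of radius $n$ about $a$. The ball and its complement each have mass at least $\pi_{\max}$, so $\operatorname{Var}(f)\ge\pi_{\max}/2$. At most $\rho(\rho-1)^n$ edges leave the ball, and each carries flow $\pi_{\max}e^{-\Delta/T}/\rho$. Therefore

$$1-\lambda_2\le2(\rho-1)^ne^{-\Delta/T}=2\exp\left[-\Delta\Bigl(\frac1T-\frac1{T_c}\Bigr)\right].$$

So on these graphs the threshold $T_c$ is exact, and (4.4) is sharp up to a factor independent of $N$ and $\Delta$.

**Example 4.4 :** Give the edges of a connected $\rho$-regular graph positive weights $w_{ij}$, with ratio at most $\beta$ for any two edges sharing a vertex. Consider the walk $p_{ij}=w_{ij}/\sum_kw_{ik}$. For $\sigma=\mu_2(Q)/\rho<1$, Theorem 1.1 of [8] gives a gap of at least $10^{-8}\rho^{-16/\sigma}$ when $\beta\le1+\sigma/32$.

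Put $W_i=\max_jw_{ij}$. On each edge we have $W_j\le\beta W_i$ and $w_{ij}\ge\max(W_i,W_j)/\beta$. Also $\sum_jw_{ij}\le\rho W_i$. Applying Lemma 4.1(1) to the probability vector proportional to $W$, and comparing Rayleigh quotients, gives

$$1-\lambda_2\ge\beta^{-1}\Bigl(\sqrt\sigma-\sqrt{J(\log\beta)}\Bigr)^2\qquad\text{whenever }\log\beta<L_c .$$

Since $J(x)\le x^2/8$, the gap is at least $\sigma/(4\beta)$ when $\log\beta\le\sqrt{2\sigma}$. The permitted size of $\beta-1$ thus grows from order $\sigma$ to order $\sqrt\sigma$, and the bound no longer depends on the degree. On Ramanujan graphs of fixed degree $\rho$, every fixed $\beta<\rho-1$ preserves a uniform gap.

## 5. CONCLUSIONS

The worst spectral gap of a reversible chain with $\alpha\mu_2(Q)\ge\gamma$ and skewness at most $s$ is $\Psi(\gamma,s)$, up to an absolute constant factor. The exponent $1$ of the skewness in (1.1) is replaced by the optimal exponent $\theta(\gamma)<1$, and the dependence on skewness disappears for $\gamma>1/2$. The same comparison argument bounds the gap of fixed-temperature annealing with a Lipschitz cost on a regular expander, sharply on Ramanujan graphs. We have not determined the optimal exponent when $\alpha$ and $\mu_2(Q)$ are prescribed separately.
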